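# Learning Exponential-Family Mixtures under Unrestricted Latent Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unobserved confounding in a panel and field noise in a quantum annealer both produce samples that share an interaction matrix but have their own latent linear parameters. We study how well the matrix can be learned when these parameters are only assumed bounded. They may differ in every sample and may be chosen by an adaptive adversary. From $n$ passive samples on $q$ equally spaced levels, the minimax error in fixed dimension has order $1/q+\log\log n/\log n$. Our main result is that weak, observed, random perturbations of the linear parameters remove this barrier. For finite $q$ and perturbations bounded by any $\tau\in(0,1]$, a one-pass convex method recovers every row of the $t\times t$ matrix to accuracy $\varepsilon$ from $\varepsilon^{-O(\log(2/\tau))}\log t$ samples. This holds at every temperature and without sparsity. For Ising models the exponent is optimal up to a constant factor. With Gaussian perturbations of arbitrarily small fixed variance, $\varepsilon^{-4-o(1)}\log t$ samples suffice, and mean squared Frobenius error $t^2n^{-1+o(1)}$ is attainable.

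## I. Introduction

Two variables can move together because they interact, or because a hidden cause acts on both. In a pairwise exponential family, the first explanation is an entry of the interaction matrix $\Theta$. The second is variation, from sample to sample, of the linear parameter or *field* $\gamma$. Separating the two is the central difficulty in exponential-family approaches to causal inference [2], [3]. It also arises in quantum annealers, where fluctuating fields create apparent couplings between unconnected qubits [4].

Sood and Shah [1] estimate $\Theta$ consistently when the field takes two values and the sequence of labels lies in a known class of size $e^{o(n)}$. Their estimator solves one convex problem for each sequence in that class. As they point out, this excludes independent labels and does not cover a general confounder or noise distribution. Both motivating applications, however, produce a new field in every sample. We therefore drop every assumption on the latent fields except boundedness, and ask what is then needed to learn $\Theta$.

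**Contributions.** Our main result, Theorem 2, is that a small amount of randomization suffices. Suppose an observed random vector, which we call a *probe*, is added to the field of each sample. The probe may be far weaker than the latent field. Then $\Theta$ can be learned in polynomial time, from a number of samples logarithmic in the dimension and polynomial in $1/\varepsilon$. The algorithm estimates no labels, components or mixing weights. It descends a convex loss whose minimizer is the same for every latent field. This loss is not an average over observations, but one probed sample gives a nearly unbiased estimate of a weighted average of its gradients.

Theorem 3 shows that the dependence on probe strength is optimal up to a constant in the exponent, even among adaptive designs.

Theorem 4 gives the minimax rate without probes, which is the observation model of [1]. For continuous observations, $\Theta$ can be estimated consistently with no restriction on labels, separation or the number of components. However, accuracy $\varepsilon$ then takes $\varepsilon^{-\Theta(1/\varepsilon)}$ samples. On $q<\infty$ levels, an error of order $1/q$ is unavoidable. Probes thus turn an unidentified or exponentially hard problem into a polynomial one.

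**Related Work.** A single Ising model can be learned efficiently at any temperature [5]–[7]. Our loss derives from the interaction screening objective [6], and our use of multiplicative weights follows Klivans and Meka [7]. Existing guarantees with latent heterogeneity use additional structure:

- finitely many components, with rank and separator conditions [8];
- ferromagnetic interactions [9];
- low-rank fields, with interactions known up to a scalar and at high temperature [10];
- control of the metric entropy of the class of fields [2].

In econometrics the same problem is that of distinguishing complementary goods from correlated tastes [11]. Fox and Lazzati [12] identify interactions by sending an observed utility shifter to infinity, and Allen and Rehbeck [13] use derivatives of average demand. Real analyticity is known to replace large-support conditions in logit models [14]. Theorem 1(ii) combines the ideas of [12] and [14], and we claim neither idea as new. Our contribution is an efficient estimator in high dimension for non-stationary latent fields, together with the optimal order of its exponent.

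Theorem 4 is related to estimating the unknown variance of a Gaussian location mixture [15], [16], and its lower bound uses moment matching as in that literature. Variance bounds like Lemma 2 are known for Ising models [18]. Our short proof uses a second-moment calculation in the style of [17].

**Organization.** Section II gives the model. Section III presents the algorithm and the guarantees, and Section IV discusses limitations. The proofs are in the appendix.

**Notation.** We write $v_{-s}$ for a vector $v$ without its coordinate $s$, and $\Theta_s$ for row $s$ of $\Theta$. Set $\|\Theta\|_{2,\infty}=\max_s\|\Theta_s\|_2$ and $\|\Theta\|_{\max}=\max_{s,j}|\Theta_{sj}|$. For $2\le q<\infty$, let $\mathcal Y_q$ consist of $q$ equally spaced points from $-1$ to $1$, and let $\mathcal Y_\infty=[-1,1]$. Densities of observations are taken with respect to the uniform probability measure. Positive constants $c,C$ may change from line to line. They never depend on $t,n,\varepsilon$ or $\delta$.

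## II. Setup

### A. Model

For $t\ge2$, let $P_{\Theta,\gamma}$ be the law on $\mathcal Y_q^t$ with density proportional to
$$\exp\{y^\top\gamma+y^\top\Theta y\}.$$
The case $q=2$ is the Ising model. We write $\mathbb E_\gamma$ for expectation under $P_{\Theta^\star,\gamma}$, where $\Theta^\star$ is the true matrix.

Sample $k\in\{1,\dots,n\}$ consists of a latent field $\gamma^{(k)}$, an observed probe $X^{(k)}\in\mathbb R^t$ and an observed outcome $Y^{(k)}$. Let $\mathcal F_k$ be generated by $\gamma^{(1)},\dots,\gamma^{(k)}$ and the first $k-1$ observed pairs. We assume
$$Y^{(k)}\mid \mathcal F_k,X^{(k)}\ \sim\ P_{\Theta^\star,\;\gamma^{(k)}+X^{(k)}}.$$
The field $\gamma^{(k)}$ may depend in any way on earlier samples, and its coordinates may be arbitrarily dependent. The data are *passive* if every $X^{(k)}=0$. On these alphabets, the model of [1] is the passive case with two-valued fields and restricted labels.

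### B. Representative Examples

*Causal inference with unobserved confounding.* Following [2], [3], the vector $Y^{(k)}$ lists the actions and outcomes of unit $k$, and $\gamma^{(k)}$ carries its confounders. The probe is a small randomized incentive on each coordinate. Since $X_s$ does not affect the conditional law of $Y_{-s}$ given $Y_s$, it is an instrument for $Y_s$.

*Quantum annealing.* Here $Y^{(k)}$ is a readout. The field $\gamma^{(k)}$ includes bias, drift, crosstalk and memory of earlier reads. The probe is a random offset to the programmed fields. Bounded probes matter here, because the classical Gibbs description in [4] holds only over a limited range of inputs.

### C. Key Assumptions

**Assumption 1.** For known $\alpha,\beta>0$, the matrix $\Theta^\star$ is symmetric with zero diagonal, $\|\Theta_s^\star\|_1\le\beta$ for all $s$, and $\|\gamma^{(k)}\|_\infty\le\alpha$ for all $k$.

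Neither bound needs to be small. Throughout, $b:=2\beta$ and $R:=\alpha+b$.

**Assumption 2.** The probe $X^{(k)}$ is independent of $\mathcal F_k$. Its coordinates are i.i.d. with a known density $\rho$. For some $\tau\in(0,1]$, this density is uniform on $[-\tau,\tau]$, Gaussian $N(0,\tau^2)$, or Laplace $e^{-|x|/\tau}/(2\tau)$.

### D. Goal

We wish to estimate $\Theta^\star$ from $\{(X^{(k)},Y^{(k)})\}_{k\le n}$, uniformly over all latent sequences. Each field is seen through only one observation, so we do not try to estimate the individual fields.

## III. Main Results

### A. Estimation Algorithm

Rows are estimated separately. Fix $s$ and put $a^\star=(2\Theta^\star_{sj})_{j\ne s}$, so that $\|a^\star\|_1\le b$.

*Convex Loss.* For $\gamma\in\mathbb R^t$ and $a\in\mathbb R^{t-1}$, define
$$\mathcal L_\gamma(a)=\log\mathbb E_\gamma\big[e^{-a^\top Y_{-s}}\mid Y_s=1\big]+\log\mathbb E_\gamma\big[e^{a^\top Y_{-s}}\mid Y_s=-1\big],\qquad G_\gamma=-\nabla\mathcal L_\gamma .$$
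For $q=2$, minimize the population screening objective over the field at $s$ and take twice the logarithm. The result is $\mathcal L_\gamma$, up to an additive constant. Theorem 1 shows that $a^\star$ minimizes $\mathcal L_\gamma$ for every $\gamma$.

*Gradient Estimate.* Write $m(\gamma_s,\gamma_{-s})=\mathbb E_\gamma[Y_{-s}]$. Then
$$G_\gamma(a)=m(+\infty,\gamma_{-s}-a)-m(-\infty,\gamma_{-s}+a).$$
We reach these two infinite probes by extrapolation. Set $\ell=\tau/(2+2b)$ for uniform probes, and $\ell=1$ otherwise. Call a pair of functions $W:\mathbb R\to\mathbb R$ and $\lambda:\mathbb R\to[-\ell,\ell]$ an *$\eta$-kernel of size $M$* if $|W|\le M\rho$ and
$$\Big\|\int W(x)\,m\big(\gamma_s+x,\ \gamma_{-s}-\lambda(x)a\big)\,dx-G_\gamma(a)\Big\|_\infty\le\eta. \tag{1}$$
Inequality (1) must hold for every admissible $\Theta^\star$, every $\|a\|_1\le b$, and every $\gamma\in\mathbb R^t$ with $|\gamma_s|\le\alpha$.

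**Lemma 1.** For every $\eta\in(0,1/10]$ there is an explicit $\eta$-kernel, independent of $t$, of the following size.

- (a) For $q<\infty$ and uniform probes, $M=\eta^{-C\log(2/\tau)}$.
- (b) For $q<\infty$ and Gaussian or Laplace probes, $M=\exp\{C(\log\log(1/\eta))^2\}$.
- (c) For $q=\infty$ and Laplace probes, $M=\eta^{-C}$.

The constant $C$ depends only on $(\alpha,\beta,q)$ in case (a), and also on $\tau$ in cases (b) and (c).

Given such a kernel, a single observation $(x,y)$ supplies the vector
$$g(a;x,y)=\frac{W(x_s)}{\rho(x_s)}\ \prod_{j\ne s}\frac{\rho\big(|x_j+\lambda(x_s)a_j|+\ell|a_j|\big)}{\rho(x_j)}\ \ y_{-s}. \tag{2}$$
The product recenters the other probes at $-\lambda(x_s)a$, and it never exceeds one.

*Online Minimization.* Let $S(u)=\int_{|x|>u}\rho(x)\,dx$. For a target accuracy $\varepsilon$, set
$$\kappa=\frac{2\,S(\ell b)}{9(1+b)}\,e^{-4(\alpha+3b+1)},\qquad \eta=\frac{\kappa\varepsilon^2}{1+b}. \tag{3}$$
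Take the $\eta$-kernel of Lemma 1. Starting from $u^{(1)}=0\in\mathbb R^{t-1}$, iterate
$$a^{(k)}_j=\frac{b\,\sinh u_j^{(k)}}{\sum_{i\ne s}\cosh u_i^{(k)}},\qquad u^{(k+1)}=u^{(k)}+\frac1M\sqrt{\frac{2\log 2t}{n}}\ g\big(a^{(k)};X^{(k)},Y^{(k)}\big). \tag{4}$$
The off-diagonal part of the estimated row $\widehat\Theta_s$ is $\frac1{2n}\sum_{k\le n}a^{(k)}$, and $\widehat\Theta_{ss}=0$.

Estimating all rows takes $O(nt^2)$ elementary operations and $nt$ evaluations of $W$. Each evaluation costs $\mathrm{poly}(\log(1/\eta))$ operations.

### B. Guarantees

**Identification.**

**Theorem 1 (Population identification).** Let Assumption 1 hold.

(i) For every $\gamma\in\mathbb R^t$, the loss $\mathcal L_\gamma$ is strictly convex, does not depend on $\gamma_s$, and has the unique minimizer $a^\star$.

(ii) Let $q<\infty$, and let $\nu$ be any law on $[-\alpha,\alpha]^t$. The mixtures $\int P_{\Theta^\star,\gamma+x}\,\nu(d\gamma)$, for $x$ in any nonempty open set, determine both $\Theta^\star$ and $\nu$.

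**Finite-Sample Guarantees.**

**Theorem 2 (Learning under unrestricted heterogeneity).** Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1/10]$ and $\delta\in(0,1)$. In the three cases of Lemma 1, with constants depending on the same parameters, suppose
$$n\ \ge\ \log\frac{2t}{\delta}\ \times\ \begin{cases}\varepsilon^{-C\log(2/\tau)}&\text{in case (a)},\\[2pt] \varepsilon^{-4}\exp\{C(\log\log(1/\varepsilon))^2\}&\text{in case (b)},\\[2pt] \varepsilon^{-C}&\text{in case (c)}.\end{cases}$$
Then, with probability at least $1-\delta$,
$$\|\widehat\Theta-\Theta^\star\|_{2,\infty}\le\varepsilon .$$
In case (b), for $n\ge100$, replacing (4) by projected gradient steps gives an estimator $\widetilde\Theta$ with
$$\mathbb E\|\widetilde\Theta-\Theta^\star\|_{\mathrm F}^2\le\frac{t^2}{n}\exp\{C(\log\log n)^2\}. \tag{5}$$

Up to a subpolynomial factor, case (b) has the $\varepsilon^{-4}\log t$ form obtained in [7] for a single Ising model with no heterogeneity. In the same sense, (5) is the parametric rate.

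The vector $G_\gamma(0)$ is the change in the mean of $Y_{-s}$ when $Y_s$ is set to $1$ rather than $-1$, with the field held fixed. If $Y_s$ is an action and the other coordinates are outcomes, the average treatment effect in the probed population is therefore
$$\mathrm{ATE}_s=\frac1n\sum_{k\le n}\mathbb E\big[G_{\gamma^{(k)}+X^{(k)}}(0)\mid\mathcal F_k\big].$$

**Corollary 1 (Graph recovery and treatment effects).** Under the conditions of Theorem 2, each of the following holds with probability at least $1-\delta$.

(i) If every nonzero entry of $\Theta^\star$ exceeds $2\varepsilon$ in magnitude, then thresholding $|\widehat\Theta_{sj}|$ at $\varepsilon$ recovers the interaction graph.

(ii) For every $s$, $\ \big\|\frac1n\sum_k g(0;X^{(k)},Y^{(k)})-\mathrm{ATE}_s\big\|_\infty\le\varepsilon$.

**Example 1 (A noisy annealer).** Suppose each of $t$ qubits receives fresh two-valued field noise at every read. The mixture has $2^t$ components and $2^{tn}$ possible label sequences. Fix $\alpha,\beta,\tau$ and the minimum coupling strength. Corollary 1 then recovers the coupling graph, with no spurious links, from $O(\log t)$ probed reads in time $O(t^2\log t)$. The same holds if the noise is correlated across qubits and reads.

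**Lower Bounds and Passive Data.** Call a procedure *$\varepsilon$-accurate* if it estimates $\Theta^\star_{12}$ to within $\varepsilon$, with probability at least $2/3$, whenever Assumption 1 holds and the fields are i.i.d. The constants in the next two theorems depend only on $\alpha$ and $\beta$.

**Theorem 3 (The cost of weak probes).** Let $q=2$, $\tau\le\tau_0$ and $\varepsilon\le\varepsilon_0$. Every $\varepsilon$-accurate procedure with probes in $[-\tau,\tau]^t$ needs
$$n\ge\varepsilon^{-c\log(1/\tau)}$$
samples. This holds even if each probe is chosen using all earlier observations.

**Theorem 4 (Passive data).** Let $2\le q\le\infty$ and $\varepsilon\le\varepsilon_0$. Suppose Assumption 1 holds and the data are passive.

(i) If $q\ge C/\varepsilon$ and $n\ge\varepsilon^{-C/\varepsilon}\log(2t/\delta)$, then an estimator computable in time $\mathrm{poly}(n,t)$ satisfies $\|\widehat\Theta-\Theta^\star\|_{\max}\le\varepsilon$ with probability at least $1-\delta$.

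(ii) Every $\varepsilon$-accurate procedure needs $n\ge\varepsilon^{-c/\varepsilon}$. If $q\le c/\varepsilon$, no procedure is $\varepsilon$-accurate for any $n$.

Consequently, for fixed $t$ and confidence $2/3$, the passive minimax error has order $1/q+\log\log n/\log n$.

## IV. Conclusions

A shared interaction matrix can be learned without any model of the latent heterogeneity. Passive data allow this only on fine alphabets and at a logarithmic rate. Weak random probes give polynomial rates, with logarithmic dependence on the dimension.

The results have three limitations. First, probes must be measured in the units of the field, so their gain must be known. Second, the constants grow quickly with $\alpha,\beta,q$ and $1/\tau$, and we have not optimized them. Third, for continuous observations we prove a polynomial rate only with Laplace probes. Whether bounded probes suffice in that case remains open.

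## References

[1] M. Sood and D. Shah, "Learning mixtures of exponential family," arXiv:2611.15698, 2026.

[2] A. Shah, R. Dwivedi, D. Shah, and G. W. Wornell, "On counterfactual inference with unobserved confounding," arXiv:2211.08209.

[3] M. Sood and D. Shah, "Causal inference with unobserved confounding: A mixture learning perspective," arXiv:2609.23219, 2026.

[4] M. Vuffray, C. Coffrin, Y. A. Kharkov, and A. Y. Lokhov, "Programmable quantum annealers as noisy Gibbs samplers," *PRX Quantum*, vol. 3, 020317, 2022.

[5] G. Bresler, "Efficiently learning Ising models on arbitrary graphs," *STOC*, 2015.

[6] M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov, "Interaction screening: Efficient and sample-optimal learning of Ising models," *NeurIPS*, 2016.

[7] A. Klivans and R. Meka, "Learning graphical models using multiplicative weights," *FOCS*, 2017.

[8] A. Anandkumar, D. Hsu, F. Huang, and S. M. Kakade, "Learning high-dimensional mixtures of graphical models," arXiv:1203.0697, 2012.

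[9] G. Bresler, F. Koehler, and A. Moitra, "Learning restricted Boltzmann machines via influence maximization," *STOC*, 2019.

[10] P. Paschalidis, C. Daskalakis, and D. Shah, "Causal inference for sequential settings under interference and latent confounding," arXiv:2607.14940, 2026.

[11] M. Gentzkow, "Valuing new goods in a model with complementarity: Online newspapers," *Amer. Econ. Rev.*, 2007.

[12] J. T. Fox and N. Lazzati, "A note on identification of discrete choice models for bundles and binary games," *Quant. Econ.*, 2017.

[13] R. Allen and J. Rehbeck, "Identification with additively separable heterogeneity," *Econometrica*, 2019.

[14] J. T. Fox, K. Kim, S. P. Ryan, and P. Bajari, "The random coefficients logit model is identified," *J. Econometrics*, 2012.

[15] C. Matias, "Semiparametric deconvolution with unknown noise variance," *ESAIM Probab. Stat.*, 2002.

[16] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

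[17] S. Chatterjee, "Estimation in spin glasses: A first step," *Ann. Statist.*, 2007.

[18] Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros, "Learning Ising models from one or multiple samples," *STOC*, 2021.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[20] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[21] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, 1993.

# Appendix

## V. Proof of Theorem 1

**Lemma 2.** Let $Y\sim P_{\Theta,w}$, where $\Theta$ satisfies Assumption 1 and $w$ is arbitrary. For every vector $\Delta\ne0$,
$$\operatorname{Var}(\Delta^\top Y)\ge\frac{\big(\sum_j\Delta_j^2\,e^{-2(|w_j|+b)}\big)^2}{9(1+b)\|\Delta\|_2^2}.$$

Let $Q_w$ be the model on the coordinates other than $s$, with field $w$ and the corresponding submatrix of $\Theta^\star$. Let $A(w)$ be its log-partition function. Given $Y_s=\pm1$, the vector $Y_{-s}$ has law $Q_{\gamma_{-s}\pm a^\star}$. Hence, with $\Delta=a^\star-a$,
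$$\mathcal L_\gamma(a)=A(\gamma_{-s}+\Delta)+A(\gamma_{-s}-\Delta)-A(\gamma_{-s}+a^\star)-A(\gamma_{-s}-a^\star).$$
Since $\nabla^2A(w)$ is the covariance matrix of $Q_w$,
$$G_\gamma(a)=\nabla A(\gamma_{-s}+\Delta)-\nabla A(\gamma_{-s}-\Delta),\qquad \langle G_\gamma(a),\Delta\rangle=\int_{-1}^1\operatorname{Var}_{Q_{\gamma_{-s}+u\Delta}}(\Delta^\top Y_{-s})\,du. \tag{6}$$
By Lemma 2, $A$ is strictly convex. Also $G_\gamma(a^\star)=0$. This proves (i).

For (ii), note that $\operatorname{Re}\mathbb E\,e^{iv^\top Y}\ge\cos1$ whenever $\|v\|_1\le1$. The mixture probabilities are therefore holomorphic in $x$ on $\{\|\operatorname{Im}x\|_1<1\}$, and so they are determined on all of $\mathbb R^t$. Letting $x_s\to\pm\infty$ with $x_{-s}=\mp a$ determines $\int G_\gamma(a)\,\nu(d\gamma)$. By (6), this vanishes only at $a=a^\star$. Thus $\Theta^\star$ is determined.

Next, $P_{\Theta^\star,x}(Y=\mathbf 1)$ is a rational function of the variables $\tanh(x_j/(q-1))$, with denominator positive on $[-1,1]^t$. It equals $1$ at the corner $\mathbf 1$ and $0$ at the other corners. Hence
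$$f(x)=\partial_1\cdots\partial_t\,P_{\Theta^\star,x}(Y=\mathbf 1)$$
is integrable with integral $1$, and its Fourier transform is nonzero near the origin. The known function $\int f(x+\gamma)\,\nu(d\gamma)$ then determines the characteristic function of $\nu$ near the origin. As $\nu$ has compact support, this determines $\nu$. ∎

### A. Proof of Lemma 2

Let $\Lambda$ be the log-moment generating function of the uniform law on $\mathcal Y_q$. That law has variance at least $1/3$, and its exponential tilt by $h$ has density at least $e^{-2|h|}$. Therefore
$$e^{-2|h|}/3\le\Lambda''(h)\le1.$$
Put $h_j=w_j+2\sum_i\Theta_{ji}Y_i$, $\ \xi_j=Y_j-\Lambda'(h_j)$ and $T=\sum_j\Delta_j\xi_j$. Then $\mathbb E[\xi_j\mid Y_{-j}]=0$, so
$$\operatorname{Cov}(\Delta^\top Y,T)=\sum_j\Delta_j^2\,\mathbb E\Lambda''(h_j)\ge\tfrac13\sum_j\Delta_j^2e^{-2(|w_j|+b)}.$$
We have $\mathbb E\xi_j^2\le1$. For $i\ne j$, setting $Y_j=0$ in the formula for $\xi_i$ changes it by at most $2|\Theta_{ij}|$ and makes it a function of $Y_{-j}$. Hence $|\mathbb E\xi_i\xi_j|\le2|\Theta_{ij}|$, which gives $\mathbb ET^2\le(1+b)\|\Delta\|_2^2$. The Cauchy–Schwarz inequality completes the proof. ∎

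## VI. Proof of Theorem 2

**Lemma 3.** Define $g$ by (2), using an $\eta$-kernel of size $M$. Let $a$ be $\mathcal F_k$-measurable with $\|a\|_1\le b$. Then $\|g\|_\infty\le M$, and
$$\mathbb E\big[g(a;X^{(k)},Y^{(k)})\mid\mathcal F_k\big]=\bar G+e,\qquad \|e\|_\infty\le\eta,\qquad \langle\bar G,a^\star-a\rangle\ge\kappa\|a^\star-a\|_2^2 .$$

Write $g^{(k)}=g(a^{(k)};X^{(k)},Y^{(k)})$ and $\Delta^{(k)}=a^\star-a^{(k)}$. Update (4) is exponential weighting over the $2(t-1)$ vertices of the $\ell_1$ ball of radius $b$. For $N$ experts, gains in $[-1,1]$ and step size $\sigma$, the regret of exponential weighting is at most $\sigma^{-1}\log N+\sigma n/2$ [19, Theorem 2.2]. Therefore
$$\sum_k\langle g^{(k)},\Delta^{(k)}\rangle\le bM\sqrt{2n\log2t}.$$

Each summand lies in $[-2bM,2bM]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/t$, replacing the summands by their conditional means increases the sum by at most $2bM\sqrt{2n\log(t/\delta)}$. Lemma 3 and convexity then give
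$$\kappa\Big\|\frac1n\sum_k\Delta^{(k)}\Big\|_2^2\le\frac\kappa n\sum_k\|\Delta^{(k)}\|_2^2\le2b\eta+3bM\sqrt{\frac{2\log(2t/\delta)}n}.$$
The right side is at most $4b\eta\le4\kappa\varepsilon^2$ provided
$$n\ge5(M/\eta)^2\log(2t/\delta). \tag{7}$$
In that case row $s$ has error at most $\varepsilon$, and a union bound covers all rows.

For uniform probes $S(\ell b)\ge1/2$, so $\kappa$ is bounded below independently of $\tau$. Substituting (3) and Lemma 1 into (7) gives the three stated sample sizes.

For (5), use a kernel with $\eta=n^{-1/2}$. Set $a^{(1)}=0$, and let $a^{(k+1)}$ be the Euclidean projection of $a^{(k)}+g^{(k)}/(\kappa k)$ onto the $\ell_1$ ball of radius $b$. Output $a^{(n+1)}/2$. By Lemma 3,
$$\mathbb E\big[\langle g^{(k)},\Delta^{(k)}\rangle\mid\mathcal F_k\big]\ge\frac\kappa2\|\Delta^{(k)}\|_2^2-\frac{t\eta^2}{2\kappa}.$$
Thus $r_k=\mathbb E\|\Delta^{(k)}\|_2^2$ satisfies
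$$k\,r_{k+1}\le(k-1)r_k+t\kappa^{-2}(\eta^2+M^2/k).$$
Summing over $k$ gives $r_{n+1}\le t\kappa^{-2}n^{-1}\{1+M^2(1+\log n)\}$. Adding the $t$ rows and applying Lemma 1(b) proves (5). ∎

*Proof of Corollary 1.* Part (i) follows from $\|\cdot\|_{\max}\le\|\cdot\|_{2,\infty}$. For (ii), the product in (2) equals one when $a=0$, so by (1) the bias is at most $\eta$. By Azuma–Hoeffding and (7), with probability at least $1-\delta$ the fluctuation of every entry is at most $M\sqrt{2\log(2t^2/\delta)/n}\le\eta$. Finally, $2\eta\le\varepsilon$. ∎

### A. Proof of Lemma 3

The density $\rho$ is even and nonincreasing in $|x|$. Since $|\lambda|\le\ell$, we have $|x_j+\lambda a_j|+\ell|a_j|\ge|x_j|$. Each numerator in the product in (2) is thus at most its denominator, and $\|g\|_\infty\le M$.

Write $\gamma=\gamma^{(k)}$ and substitute $v=x_{-s}+\lambda(x_s)a$. This gives
$$\mathbb E[g\mid\mathcal F_k]=\int\!\!\int W(x)\,m\big(\gamma_s+x,\ \gamma_{-s}+v-\lambda(x)a\big)\,dx\ \mu(dv),\qquad \mu(dv)=\prod_{j\ne s}\rho(|v_j|+\ell|a_j|)\,dv .$$
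The measure $\mu$ does not depend on $x$ and has mass at most one. By (1), the expectation is within $\eta$, in every coordinate, of
$$\bar G=\int G_{(\gamma_s,\gamma_{-s}+v)}(a)\,\mu(dv).$$

For each of the three probe laws, $S$ is log-concave with $S(0)=1$. Hence $S(u+u')\le S(u)S(u')$, which has two consequences. First, the mass of $\mu$ is
$$\prod_jS(\ell|a_j|)\ge S(\ell b).$$
Second, under $\mu$ normalized to a probability measure,
$$\mathbb P(|v_j|>u)=\frac{S(u+\ell|a_j|)}{S(\ell|a_j|)}\le S(u).$$
Thus $\mathbb E|v_j|\le\tau\le1$, and so $\mathbb Ee^{-2|v_j|}\ge e^{-2}$.

Now apply (6) at the field $(\gamma_s,\gamma_{-s}+v)$. The fields in the integral have $j$-th coordinate at most $\alpha+|v_j|+2b$ in magnitude. Lemma 2 and Jensen's inequality give
$$\langle\bar G,\Delta\rangle\ge S(\ell b)\cdot\frac{2\,e^{-4(\alpha+3b+1)}}{9(1+b)}\|\Delta\|_2^2=\kappa\|\Delta\|_2^2 .\qquad∎$$

### B. Proof of Lemma 1

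In each construction, $W$ and $\lambda$ are zero outside the stated range. The degree is $D=\lceil C\log(1/\eta)\rceil$ for a sufficiently large $C$.

*An analytic path between the two infinite probes.* Let $q<\infty$, $d=q-1$ and $\lambda(x)=\tanh(x/d)$. Put $N=d(1+Y_s)/2\in\{0,\dots,d\}$, and define for complex $z$
$$K_z=(1+z)^N(1-z)^{d-N}e^{-z\,a^\top Y_{-s}},\qquad \phi(z)=\frac{\mathbb E_\gamma[Y_{-s}K_z]}{\mathbb E_\gamma[K_z]}.$$
Since $\big(\frac{1+\lambda(x)}{1-\lambda(x)}\big)^N=e^{x(1+Y_s)}$, we have
$$\phi(\lambda(x))=m\big(\gamma_s+x,\gamma_{-s}-\lambda(x)a\big),\qquad \phi(1)-\phi(-1)=G_\gamma(a). \tag{8}$$

The conditional field at $s$ has magnitude at most $R$, so $\mathbb P(Y_s=\pm1)\ge e^{-2R}/q$. For $z_0\in[-1,1]$ we therefore have $K_{z_0}\ge0$ and
$$\mathbb E_\gamma K_{z_0}\ge\omega:=e^{-b-2R}/q.$$
Also $|\partial_zK_z|\le C$ for $|z|\le2$. Choose $r=r(\alpha,\beta,q)\in(0,1/2]$ so that $|K_z-K_{z_0}|\le\omega/2$ whenever $|z-z_0|\le2r$. On the $2r$-neighborhood $\Omega$ of $[-1,1]$, every coordinate $\phi_j$ is then holomorphic, and
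$$|\phi_j(z)|\le\frac{\mathbb E_\gamma K_{z_0}+\omega/2}{\mathbb E_\gamma K_{z_0}-\omega/2}\le3. \tag{9}$$
The domain $\Omega$ does not depend on $t$ or on $\gamma_{-s}$.

*Case (a).* The map
$$\chi(\zeta)=(1+r)\tanh\big(\tfrac r2\operatorname{artanh}\zeta\big)$$
sends the unit disc into $\Omega$, because $|\chi|<1+r$ and $|\operatorname{Im}\chi|\le(1+r)\tan(\pi r/8)\le r$. It is odd and increasing on $(-1,1)$. Put
$$\zeta_*=\chi^{-1}(1)<1,\qquad \zeta(x)=\chi^{-1}(\tanh(x/d)),\qquad h=\zeta(\ell).$$
On $[-\ell,\ell]$ we have $|\lambda(x)|\le\ell$ and $c\le\zeta'(x)\le C$. Thus $c\tau\le h<\zeta_*$.

Let $f=\phi_j\circ\chi$, so that $|f|\le3$ on the disc. For $u\in[0,1)$, take the nodes $\zeta_i=-h+2h(i-1+u)/D$, $1\le i\le D$, and the Blaschke product
$$B(z)=\prod_{i=1}^D\frac{z-\zeta_i}{1-\zeta_iz}.$$
Apply the residue theorem to $f(w)/\{B(w)(w-z)\}$ on circles of radius tending to one. For $z=\pm\zeta_*$ this gives
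$$\Big|f(z)-\sum_ic_i(z)f(\zeta_i)\Big|\le\frac{3|B(z)|}{1-\zeta_*}\le\frac3{1-\zeta_*}\Big(\frac{2\zeta_*}{1+\zeta_*^2}\Big)^D\le\frac\eta2,\qquad c_i(z)=\frac{B(z)}{B'(\zeta_i)(z-\zeta_i)} . \tag{10}$$
Moreover,
$$|B'(\zeta_i)|\ge\prod_{l\ne i}\frac{|\zeta_i-\zeta_l|}2=\Big(\frac hD\Big)^{D-1}(i-1)!\,(D-i)!\ge\Big(\frac h{2e}\Big)^{D-1},$$
so $|c_i(\pm\zeta_*)|\le(2e/h)^{D-1}/(1-\zeta_*)$.

Each point of $[-h,h)$ is a node for exactly one pair $(i,u)$. Define $V$ at that point to be $\frac D{2h}\{c_i(\zeta_*)-c_i(-\zeta_*)\}$, and let $W(x)=V(\zeta(x))\zeta'(x)$ on $[-\ell,\ell)$. Averaging (10) over $u$ and using (8) proves (1). Finally,
$$|W|/\rho\le CD(C/\tau)^D\le\eta^{-C\log(2/\tau)}.$$

*Polynomial extrapolation.* Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials of an interval $I$, and set $V_{I,z}=\sum_{i\le D}p_i(z)p_i$. Then $\int_IV_{I,z}\,p=p(z)$ for every polynomial $p$ of degree at most $D$.

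Suppose the affine map from $I$ onto $[-1,1]$ sends $z$ to $\pm\cosh\sigma$. The standard Legendre polynomial of degree $i$ is bounded by $1$ on $[-1,1]$, and by $e^{i\sigma}$ at $\pm\cosh\sigma$. Hence, for every $f$ and every such $p$,
$$\|V_{I,z}\|_\infty\le\frac{(D+1)^2e^{D\sigma}}{|I|},\qquad \Big|\int_IV_{I,z}f-f(z)\Big|\le2(D+1)^2e^{D\sigma}\sup_{I\cup\{z\}}|f-p| . \tag{11}$$

*Case (b).* By (9) and Bernstein's theorem on approximation of analytic functions, $\phi_j$ is within $Ce^{-cD}$ of a polynomial of degree at most $D$ on $[-1,1]$. Take $I=[-u_0,u_0]$ with $u_0=1/\cosh(1/D)$, so that $\sigma=1/D$ for $z=\pm1$. Where $\lambda(x)\in I$, set
$$W(x)=(V_{I,1}-V_{I,-1})(\lambda(x))\,\lambda'(x).$$
By (8) and (11), the error in (1) is at most $CD^2e^{-cD}\le\eta$. The kernel is supported on
$$|x|\le d\log\coth(1/(2D))\le d\log(1+2D).$$
Therefore $|W|/\rho\le CD^2\exp\{C\log^2(1+2D)\}$, which is the claimed size.

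*Case (c).* Let $q=\infty$, $H=48R+2D$ and $\lambda(x)=\operatorname{sign}x$. Put $h=\gamma_s+a^{\star\top}Y_{-s}$, so that $|h|\le R$. For $x\in[H,2H]$, integrate out $Y_s$ under the field $(\gamma_s+x,\gamma_{-s}-a)$. The resulting law of $Y_{-s}$ is $Q_{\gamma_{-s}+\Delta}$, reweighted by
$$\frac{1-e^{-2(x+h)}}{1+h/x}.$$
Dropping the exponential term changes each coordinate of the mean by at most $4e^{-4D}$. What remains is $\psi_j(1/x)$, where
$$\psi_j(z)=\frac{\mathbb E[Y_j/(1+zh)]}{\mathbb E[1/(1+zh)]}$$
and the expectations are under $Q_{\gamma_{-s}+\Delta}$.

The function $\psi_j$ is holomorphic and bounded by $2$ on $|z|\le1/(4R)$, and $\psi(0)=\nabla A(\gamma_{-s}+\Delta)$. On $|z|\le1/H$, its Taylor polynomial of degree $D$ has error at most $12^{-D}$. Apply (11) with $I=[1/(2H),1/H]$ and $z=0$, for which $e^\sigma=3+\sqrt8<6$. This recovers $\psi(0)$ with error at most $CD^22^{-D}$.

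The range $x\in[-2H,-H]$ recovers $\nabla A(\gamma_{-s}-\Delta)$ in the same way. By (6), inequality (1) holds for
$$W(x)=\operatorname{sign}(x)\,V_{I,0}(1/|x|)/x^2,\qquad H\le|x|\le2H .$$
Its size satisfies $|W|/\rho\le C^De^{2H/\tau}\le\eta^{-C}$. ∎

## VII. Proof of Theorem 3

It suffices to take $t=2$, since further coordinates can be given zero interactions and zero latent fields. We construct two mixtures whose interactions differ by $3\varepsilon$ and whose responses to every small probe nearly agree.

*Step 1: a generating function.* Let $\nu$ be uniform on $[-\alpha,\alpha]^2$. Let $p(\gamma)$ and $\tilde p(\gamma)$ be the probability vectors on $\{++,+-,-+,--\}$ for $\Theta_{12}=\beta$ and $\Theta_{12}=\beta-3\varepsilon$, respectively. For $w\in\mathbb C^4$ with $\|w-\mathbf 1\|_\infty<1/2$, put
$$\Psi(w)=\int\log\langle p(\gamma),w\rangle\,\nu(d\gamma).$$
Define $\widetilde\Psi$ in the same way from $\tilde p$.

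Under the probe $x$, the first mixture gives outcome $y$ the probability $w_y\partial_y\Psi(w)$, evaluated at $w(x)=(e^{x^\top y})_y$. The same formula holds for any interaction and any mixing law. Every $w(x)$ lies on the hypersurface $\Gamma=0$, where
$$\Gamma(w)=w_{++}w_{--}-w_{+-}w_{-+}.$$

*Step 2: a Cauchy problem.* Let
$$\square=\partial_{++}\partial_{--}-e^{8\beta}\partial_{+-}\partial_{-+},\qquad \mathcal E=\sum_yw_y\partial_y .$$
The symbol of $\square$ at $\nabla\Gamma(\mathbf 1)$ is $1-e^{8\beta}\ne0$. Thus $\{\Gamma=0\}$ is non-characteristic at $\mathbf 1$.

The linear Cauchy–Kovalevskaya theorem [20, Theorem 9.4.5], applied in coordinates that include $\Gamma$, gives the following. For each neighborhood $U_0$ of $\mathbf 1$, there are a polydisc $U$ centered at $\mathbf 1$ and a constant $C$ with this property. For every bounded holomorphic $f$ on $U_0$, the equation $\square u=f$ has a holomorphic solution on $U$ that is divisible by $\Gamma^2$ and satisfies $\sup_U|u|\le C\sup_{U_0}|f|$. A solution divisible by $\Gamma^2$ is locally unique.

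The difference $E=\widetilde\Psi-\Psi$ satisfies $|E|\le C\varepsilon$ and $\mathcal EE=0$. Take $f=-\square E$ on the polydisc of radius $1/4$, and set $H=E+u$. Then
$$\square H=0,\qquad |H|\le C\varepsilon\ \text{ on }U,\qquad \nabla H=\nabla E\ \text{ on }\{\Gamma=0\}\cap U. \tag{12}$$
Since $\square\mathcal E=(\mathcal E+2)\square$ and $\mathcal E\Gamma=2\Gamma$, the function $\mathcal EH=\mathcal Eu$ is annihilated by $\square$ and is divisible by $\Gamma^2$. Uniqueness gives $\mathcal EH=0$. Uniqueness also shows that $H$ is real at real points.

*Step 3: realizing $H$ by a change of mixing law.* Fix $D\ge1$. For real homogeneous polynomials $P$ of degree $D$ in four variables, define
$$T(P)=\frac{(-1)^{D-1}}{(D-1)!}\,\big(P(\partial)H\big)(\mathbf 1).$$
We claim that
$$|T(P)|\le\varepsilon\,C_1^D\int|P(p(\gamma))|\,\nu(d\gamma). \tag{13}$$
Both sides are unchanged when $P$ is reduced modulo $p_{++}p_{--}-e^{8\beta}p_{+-}p_{-+}$. We may therefore assume that no monomial of $P$ is divisible by $p_{++}p_{--}$.

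Write $p(\gamma)=(e^{8\beta}z_1z_2,\,z_1,\,z_2,\,1)/Z$, where $z_i=e^{2\gamma_i-4\beta}$ and $Z\le C$. The monomial with exponents $(i,j,k,l)$ becomes $e^{8\beta i}z_1^{i+j}z_2^{i+k}/Z^D$. Because $il=0$ and $i+j+k+l=D$, distinct monomials remain distinct.

For a polynomial of degree at most $D$ in each of two variables, the sum of the absolute coefficients is at most $C^D$ times its $L^1$ norm on a fixed rectangle. This follows by expanding in Legendre polynomials. Cauchy's estimates and (12) bound $T$ by $\varepsilon C^D$ on each monomial. Together these prove (13).

We may take $C_1\ge2$. Choose $D=\lfloor\log(1/\varepsilon)/\log C_1\rfloor$. By (13) and the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$ such that $T(P)=\int P(p)\,h\,d\nu$ for all such $P$. Put
$$F(w)=\int\log\langle p(\gamma),w\rangle\,h(\gamma)\,\nu(d\gamma)-H(w).$$
All derivatives of $F$ of order $D$ vanish at $\mathbf 1$, and $\mathcal EF$ is the constant $\int h\,d\nu$. Differentiating this last identity gives
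$$\sum_y\partial_y\partial^\iota F(\mathbf 1)=-|\iota|\,\partial^\iota F(\mathbf 1)$$
for every multi-index $\iota\ne0$. By downward induction, all derivatives of orders $1,\dots,D$ vanish at $\mathbf 1$. In particular $\int h\,d\nu=\mathcal EF(\mathbf 1)=0$, so $\nu'=(1+h)\nu$ is a probability law.

*Step 4: conclusion.* Compare the interaction $\beta$ and mixing law $\nu'$ with the interaction $\beta-3\varepsilon$ and mixing law $\nu$. Their generating functions differ by $F+H-E$. By (12), the gradient of this difference at $w(x)$ is $\nabla F(w(x))$.

We have $|F|\le C$ on $U$ and $\|w(x)-\mathbf 1\|_\infty\le C\tau$. For small $\tau$, the Schwarz lemma therefore bounds the total variation distance between the two outcome laws by $(C\tau)^D$, uniformly over $x\in[-\tau,\tau]^2$.

Coupling one sample at a time bounds the distance between the two adaptive transcripts by $n(C\tau)^D$. An $\varepsilon$-accurate procedure requires this distance to be at least $1/3$. For small $\tau_0$ and $\varepsilon_0$, it follows that
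$$n\ge\tfrac13\tau^{-D/2}\ge\varepsilon^{-c\log(1/\tau)}.\qquad∎$$

## VIII. Proof of Theorem 4

### A. Upper Bound

Fix $s\ne j$ and let $\theta^\star=2\Theta^\star_{sj}$. Given $\mathcal F_k$ and the other coordinates, the pair $(Y^{(k)}_s,Y^{(k)}_j)$ has density proportional to $\exp\{\theta^\star yy'+uy+u'y'\}$, with $|u|,|u'|\le R$. The normalizing constant lies in $[e^{-3R},e^{3R}]$.

Let $\bar p$ be the density of this pair given $\mathcal F_k$, averaged over $k$. It extends to a $C$-Lipschitz function on $[-1,1]^2$, and
$$\bar p(z,z)=e^{\theta^\star z^2}F_{\pi^\star}(z),\qquad F_\pi(z):=\int e^{uz}\,\pi(du). \tag{14}$$
Here $\pi^\star$ is a positive measure on $[-2R,2R]$ with mass in $[e^{-3R},e^{3R}]$. Call such measures *feasible*. The idea is that $F_\pi$ grows at most exponentially, so it cannot imitate a change in $\theta^\star$.

*The estimator.* Let $N=\lceil C_2/\varepsilon\rceil$ and $\eta=\varepsilon^{C_3/\varepsilon}$, with $C_2,C_3$ chosen below. Since $q\ge N$, there are points $z_1<\dots<z_N$ in $\mathcal Y_q$ with gaps at least $1/N$.

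The square of half-width $\eta$ centered at $(z_l,z_l)$ has uniform mass at least $\eta^2/16$. Let $\hat p_l$ be its empirical frequency divided by its uniform mass. Suppose $n\ge\eta^{-6}\log(2Nt^2/\delta)$, which the stated sample size ensures. Then Azuma–Hoeffding and the Lipschitz bound give
$$|\hat p_l-\bar p(z_l,z_l)|\le C\eta$$
for all $l$ and all pairs, with probability at least $1-\delta$.

Minimize $\max_l|e^{\theta z_l^2}F_\pi(z_l)-\hat p_l|$ over $\theta$ in an $\eta$-grid of $[-b,b]$, and over feasible $\pi$ supported on an $\eta$-grid of $[-2R,2R]$. This requires one linear program for each $\theta$. Output $\widehat\Theta_{sj}=\hat\theta/2$. Rounding $(\theta^\star,\pi^\star)$ to the grids shows that the fitted function agrees with (14) to within $C\eta$ at every $z_l$.

*Stability.* Suppose $\omega=|\hat\theta-\theta^\star|\ge\varepsilon$. Then there are feasible $\pi_1,\pi_2$ such that the entire function
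$$H(z)=e^{\omega z^2}F_{\pi_1}(z)-F_{\pi_2}(z)$$
satisfies $|H(z_l)|\le C\eta$ for all $l$. Let $T=(7R+1)/\omega$, so that $2\le T\le C/\varepsilon$. Then
$$H(T)\ge e^{(5R+1)T-3R}-e^{2RT+3R}\ge1,\qquad \max_{|z|=4T}|H(z)|\le e^{C/\varepsilon}.$$

Let $p$ be the polynomial of degree less than $N$ that interpolates $H$ at the $z_l$. Hermite's remainder formula on the circle $|z|=4T$ gives
$$|H(T)-p(T)|\le\tfrac43\,2^{-N}e^{C/\varepsilon}\le\tfrac12$$
when $C_2$ is large. Lagrange's formula gives
$$|p(T)|\le C\eta\sum_{l=1}^N\frac{(2TN)^{N-1}}{(l-1)!\,(N-l)!}\le C\eta\,(4eT)^{N}<\tfrac12$$
when $C_3$ is then chosen large. These bounds contradict $H(T)\ge1$. Hence $|\hat\theta-\theta^\star|<\varepsilon$, which proves (i).

### B. Lower Bound

Again take $t=2$. Let $v=6\varepsilon$ and $N=\lfloor c_0/v\rfloor$, where $c_0=c_0(\alpha)$ is small.

*Claim.* For small $v$ and every set $\mathcal Z\subset[-2,2]$ with $0\in\mathcal Z$ and $|\mathcal Z|\le N$, there is a probability law $\pi$ on $[-\alpha,\alpha]$ such that $F_\pi(z)=e^{vz^2/2}$ for all $z\in\mathcal Z$.

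We use the Turán–Nazarov inequality [21]. Let $f(u)=\sum_{z\in\mathcal Z}c_ze^{zu}$, let $I$ be an interval, and let $J\subset I$ have positive measure. Then, for an absolute constant $C$,
$$\sup_I|f|\le e^{2|I|}\,\big(C|I|/|J|\big)^{N-1}\sup_J|f| .$$

Suppose the claim fails. Separating the target vector from the compact convex set of attainable vectors gives such an $f$ with $f\ge0$ on $[-\alpha,\alpha]$ and $\mathbb Ef(\xi)<0$ for $\xi\sim N(0,v)$. Normalize so that $\int_{-\alpha/2}^{\alpha/2}f=1$. The set
$$J=\{u:|u|\le\alpha/2,\ f(u)\le2/\alpha\}$$
then has measure at least $\alpha/2$. For $|u|\ge\alpha$, taking $I=[-|u|,|u|]$ gives $\log|f(u)|\le CNu^2\le u^2/(4v)$, provided $c_0$ is small. Therefore, for small $v$,
$$\sqrt{2\pi v}\ \mathbb Ef(\xi)\ge e^{-\alpha^2/(8v)}-\int_{|u|>\alpha}e^{-u^2/(4v)}\,du>0 .$$
This contradiction proves the claim.

*The two mixtures.* Consider the densities on $\mathcal Y_q^2$ proportional to
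$$F_\pi(y+y')\qquad\text{and}\qquad e^{vyy'}F_\pi(y)F_\pi(y'). \tag{15}$$
The first is a mixture with $\Theta_{12}=0$ and fields $(u,u)$. The second is a mixture with $\Theta_{12}=3\varepsilon$ and fields $(u,u')$. Their mixing laws are $\pi$ and $\pi\otimes\pi$, reweighted by the partition functions. Both satisfy Assumption 1 once $3\varepsilon\le\beta$.

If $3q\le N$, take $\mathcal Z=\mathcal Y_q\cup(\mathcal Y_q+\mathcal Y_q)$. Both expressions in (15) then equal $e^{v(y+y')^2/2}$. The two mixtures coincide, so no procedure is $\varepsilon$-accurate.

For arbitrary $q$, take any admissible $\mathcal Z$ with exactly $N$ points. The entire function $F_\pi(z)-e^{vz^2/2}$ vanishes on $\mathcal Z$ and is bounded by $e^{CN}$ on $|z|=N$. Divide by $\prod_{z'\in\mathcal Z}(z-z')$ and apply the maximum principle. This gives
$$\sup_{z\in[-2,2]}\big|F_\pi(z)-e^{vz^2/2}\big|\le e^{CN}\Big(\frac4{N-2}\Big)^N\le\varepsilon^{c/\varepsilon}.$$
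Both expressions in (15) are thus within $C\varepsilon^{c/\varepsilon}$ of $e^{v(y+y')^2/2}\ge1$. The two mixtures are therefore at total variation distance at most $C\varepsilon^{c/\varepsilon}$. An $\varepsilon$-accurate procedure needs $nC\varepsilon^{c/\varepsilon}\ge1/3$, which proves (ii) after decreasing $c$. ∎
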